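# How singular is Ramana's dual?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ramana's extended dual closes the duality gap of a semidefinite program by encoding facial reduction in its constraints. It is again a semidefinite program, so it has a singularity degree of its own. For programs with $m$ variables and finite optimal value, we show that this degree is at most $\lfloor (m+2)^2/4\rfloor$, and that the bound is attained for every matrix order $n\ge m+2$. The original program has degree at most $m+1$. For the same orders, the worst Hölder exponent of the dual system is $2^{-m^2/4+O(m\log m)}$.

When its semidefinite constraints are imposed with tolerance $\epsilon$, Ramana's dual has exactly the value of the Lagrangian dual with a tolerance of order $\epsilon^{2^{-m}}$. We deduce that straight-step path following on its standard self-dual embedding needs exponentially many steps, for all well-scaled strictly feasible programs whose slacks are bounded away from zero. Finally, every semidefinite strong dual that uses the data in the same way as Ramana's has singularity degree at least $n-1$ on some program with a constant constraint.

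**Key words.** semidefinite programming, extended dual, facial reduction, singularity degree, error bounds

**AMS subject classifications.** 90C22, 90C46, 90C31, 90C51

## 1. Introduction

### 1.1. The extended dual

Consider the semidefinite program

$$\text{(P)}\qquad p^*=\sup\{c^Tx:\ Ax\preceq b,\ x\in\mathbb R^m\},$$

where $m\ge1$, $Ax=\sum_j x_jQ_j$, and $b,Q_1,\dots,Q_m$ lie in the space $\mathcal S_n$ of symmetric $n\times n$ matrices. We write $F$ for the feasible set, $\mathcal P$ for the semidefinite cone, $\mathcal R$ for range, and $\langle\cdot,\cdot\rangle$ for the trace inner product. Put

$$L=\operatorname{span}\{b,Q_1,\dots,Q_m\}.$$

Throughout, $p^*$ is assumed finite.

The *extended Lagrange–Slater dual with $k$ levels*, in the form used by Ramana, Tunçel, and Wolkowicz [14, section 4], is

$$\text{(ELSD}_k)\qquad
\begin{array}{ll}
\min & \langle b,Y_{k+1}\rangle\\
\text{s.t.} & Y_1,\dots,Y_k\in L^\perp,\quad A^*Y_{k+1}=c,\quad U_{k+1}\succeq0,\\[2pt]
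& X_i=\begin{bmatrix}B_i&W_i^T\\ W_i&U_i\end{bmatrix}\succeq0,\quad B_i=I\quad(1\le i\le k).
\end{array}$$

Here $Y_i$ abbreviates $U_i+W_{i-1}+W_{i-1}^T$, with $W_0=0$. The variable is the block diagonal matrix $X=(X_1,\dots,X_k,U_{k+1})$. It ranges over a product $\mathcal K$ of semidefinite cones.

For $k=0$ this is the Lagrangian dual (D). For $k=m$ it is Ramana's dual (ELSD) [12]. For $k\ge\min\{m,n\}$ it is a strong dual: its value is $p^*$ and is attained.

The main result of [14] is that the levels of (ELSD) reproduce the regularization, or facial reduction, of (P). But (ELSD) also has a minimal cone and a regularization. We ask how many steps this second regularization takes, and what the answer means for approximate solutions.

### 1.2. Background

#### 1.2.1. Singularity degree

Consider a feasible system $X\in\mathcal K$, $\mathcal AX=h$, and a face $\mathcal F$ of $\mathcal K$ containing its solutions. A *certificate* for $\mathcal F$ is a matrix $S=\mathcal A^*y$, with $h^Ty=0$, that is nonnegative on $\mathcal F$. A reduction step [2] replaces $\mathcal F$ by $\mathcal F\cap S^\perp$.

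The face $\mathcal F$ is the *minimal cone* if and only if no certificate reduces it. Equivalently, its relative interior contains a feasible point. The *singularity degree*, denoted sd, is the least number of steps leading from $\mathcal K$ to the minimal cone.

Sturm [16, Theorem 3.3] proved the following error bound. If the degree is $d$, and $X$ ranges over a bounded subset of $\mathcal K$, then

$$\operatorname{dist}(X,\text{feasible set})=O\big(\|\mathcal AX-h\|^{\theta}\big)\tag{1.1}$$

with $\theta=2^{-d}$. The *Hölder exponent* of the system is the supremum of the $\theta\le 1$ for which (1.1) holds on all bounded subsets of $\mathcal K$. Systems of large degree are constructed in [16, 17], and their numerical behavior is studied in [10, 15].

#### 1.2.2. Earlier results on the extended dual

Simpler derivations and variants of (ELSD) appear in [4, 6, 8], and Pataki [9] characterizes its feasible set. Ramana and Freund [13] show that its own Lagrangian dual has value $p^*$. De Klerk, Terlaky, and Roos [3] consider a self-dual embedding of this pair. Pólik and Terlaky [11] give a representation over homogeneous cones with a better complexity parameter.

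It is well known that (ELSD) need not be strictly feasible; see, e.g., [5]. We know of no estimate of its singularity degree beyond the general bounds, such as its matrix order $(2m+1)n$. The last paragraph of [14] asks whether it can be solved in polynomial time by a symmetric primal–dual interior-point method.

### 1.3. Outline

The main result is that the largest singularity degree of (ELSD), for $n\ge m+2$, is exactly $\lfloor(m+2)^2/4\rfloor$. Thus the dual can be quadratically more singular than the program it regularizes.

In section 2 we study an operation on pairs of subspaces. In section 3 we show that this operation describes the regularization of (ELSD), and we prove the main result. Section 4 treats error bounds, the optimal value under a tolerance, and interior-point methods. Section 5 concerns other extended duals.

## 2. Geometry of the reduction steps

For a subspace $T\subset\mathbb R^n$, let $L(T)=\{Z\in L:\mathcal R(Z)\subset T\}$. We use the standard alternative: a subspace of symmetric matrices contains no nonzero positive semidefinite matrix if and only if it is orthogonal to a positive definite matrix.

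The regularization of (P) in [14] can be written as follows. Put $V_0=\mathbb R^n$, and let $V_i^\perp$ be the largest range of a matrix $U\succeq0$ orthogonal to $L(V_{i-1})$. Then

$$V_0\supsetneq V_1\supsetneq\dots\supsetneq V_s=V_{s+1}=\dots=:V.$$

The number $s$ is the singularity degree of (P). Some feasible slack $b-Ax$ has range $V$, and every positive semidefinite matrix in $L$ has its range in $V$. If $V=\{0\}$, the alternative gives $V_1=\{0\}$.

Suppose that $V\ne\{0\}$. If $L(V_i)=L(V_{i-1})$, then $V_{i+1}=V_i$. Since $\dim L\le m+1$ and $\dim L(V)\ge1$, it follows that

$$L(V_k)=L(V)\quad\text{and}\quad s\le k+1\qquad\text{for } k\ge\min\{m,n\}.\tag{2.1}$$

Given subspaces $T,T'$, call $Z$ *admissible* for $(T,T')$ if $Z\in L(T')$ and $v^TZv\ge0$ for all $v\in T^\perp$. Define a subspace $\Phi(T,T')\supset T$ by

$$\Phi(T,T')^\perp=\{v\in T^\perp:\ v^TZv=0\text{ for all admissible }Z\}.\tag{2.2}$$

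Sums of admissible matrices are admissible, so a single admissible $Z$ already determines the right-hand side.

**Lemma 2.1.** *The following hold.*

1. *$\Phi$ is monotone in both arguments.*
2. *If $T\subset V_i$ and $T'\subset V_{i-1}$, then $\Phi(T,T')\subset V_i$.*
3. *If $\Phi(T,V_{i-1})=T$, then $T\supset V_i$.*
4. *$\Phi(T,\{0\})=T$ and $\Phi(\{0\},V)=V$.*

*Proof.* Enlarging $T$ and $T'$ enlarges the set of admissible matrices and shrinks $T^\perp$. This proves part 1.

For part 2, take $U\succeq0$ with range $V_i^\perp$ and orthogonal to $L(V_{i-1})$. An admissible $Z$ defines a nonnegative form on $V_i^\perp\subset T^\perp$, and $\langle U,Z\rangle=0$. Hence this form vanishes on $V_i^\perp$.

In part 3, the forms obtained by restricting $L(V_{i-1})$ to $T^\perp$ include no nonzero nonnegative form. By the alternative, some $U\succeq0$ with range $T^\perp$ is orthogonal to $L(V_{i-1})$. Therefore $T^\perp\subset V_i^\perp$.

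Part 4 follows from the definition and the existence of a slack with range $V$. ∎

By parts 2 and 3, repeated application of $\Phi(\cdot,V_{j-1})$ takes any subspace of $V_j$ to $V_j$. For $1\le j\le s-1$, let $w_j\ge1$ be the number of applications needed when we start from $V_{j+1}$. Put

$$\nu=\min\{m,n-2\}.$$

**Lemma 2.2.** *If $s\ge2$, then $w_1+\dots+w_{s-1}\le\nu$.*

*Proof.* Consider the two functions

$$\phi(T)=\dim T\qquad\text{and}\qquad \phi(T)=\dim\{Z\in L:\ v^TZv=0\text{ for all }v\in T^\perp\}.\tag{2.3}$$

Both increase strictly when $T$ is replaced by $\Phi(T,T')\ne T$. For the second function, this is because some admissible form is nonzero on $T^\perp$ but vanishes on $\Phi(T,T')^\perp$.

Hence $\sum_j w_j\le\phi(V_1)-\phi(V)$. Since $s\ge2$, we have $V\neq\{0\}$, so $\phi(V)\ge1$ in both cases. Also $\phi(V_1)\le n-1$ in the first case and $\phi(V_1)\le m+1$ in the second. ∎

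## 3. Regularization of the extended dual

In this section $k\ge\min\{m,n\}$, so that (ELSD$_k$) is feasible.

### 3.1. The minimal cone

The linear combinations of the left-hand sides of the equations of (ELSD$_k$) are the functions

$$\langle S,X\rangle=\sum_{i=1}^k\langle R_i,B_i\rangle+\sum_{i=1}^{k+1}\langle Z_i,Y_i\rangle,$$

where $R_i\in\mathcal S_n$, $Z_1,\dots,Z_k\in L$, and $Z_{k+1}=Ax$. The blocks of $S$ are

$$S_i=\begin{bmatrix}R_i&Z_{i+1}\\ Z_{i+1}&Z_i\end{bmatrix}\quad(i\le k),\qquad S_{k+1}=Z_{k+1}.\tag{3.1}$$

The corresponding right-hand side is $\sum_i\operatorname{tr}R_i+c^Tx$.

Let $\Phi_c$ be defined as $\Phi$, with $\{Ax:c^Tx=0\}$ in place of $L$. Put $T_0(t)=\mathbb R^n$ for all $t$, put $T_i(0)=\{0\}$ for $i\ge1$, and define

$$\begin{aligned}
T_i(t+1)&=\Phi\big(T_i(t),T_{i-1}(t)\big)\qquad(1\le i\le k),\\
T_{k+1}(t+1)&=\Phi_c\big(T_{k+1}(t),T_k(t)\big).
\end{aligned}\tag{3.2}$$

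**Theorem 3.1.** *The smallest face of $\mathcal K$ that can be reached in $t$ reduction steps for* (ELSD$_k$) *is*

$$\{X\in\mathcal K:\ \mathcal R(U_i)\subset T_i(t)^\perp,\ 1\le i\le k+1\}.$$

*Every certificate that occurs has $R_1=\dots=R_k=0$. The singularity degree is the first time at which* (3.2) *is stationary, and at that time $T_i(t)=V_i$ for $i\le k$.*

*Proof.* Take a feasible point and multiply $U_i$ and $W_{i-1}$ by $\rho_i$, where $\rho_{k+1}=1$ and $\rho_i=2\rho_{i+1}^2$. The result $\hat X$ is feasible and satisfies $U_i\succeq2W_iW_i^T$. Equivalently, $\hat X_i\succeq\frac12(I\oplus0)$.

Suppose that the current face is given by conditions $\mathcal R(U_i)\subset T_i^\perp$. Then $S$ is nonnegative on it if and only if $S_i$ is positive semidefinite on $\mathbb R^n\oplus T_i^\perp$ for $i\le k$, and $Z_{k+1}$ is positive semidefinite on $T_{k+1}^\perp$. For a certificate, we therefore have $R_i\succeq0$ and

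$$0=\langle S,\hat X\rangle\ge\tfrac12\sum_i\operatorname{tr}R_i.$$

Hence all $R_i=0$, and $c^Tx=0$.

With $R_i=0$, the condition on $S_i$ says that $Z_{i+1}$ annihilates $T_i^\perp$ and that $Z_i$ is positive semidefinite on $T_i^\perp$. Thus the certificates are obtained by choosing each $Z_i$, independently, to be admissible for $(T_i,T_{i-1})$. At the last level, admissibility refers to $\Phi_c$.

The next face has the same form, and the smallest one is given by (3.2). By monotonicity, taking the smallest face at every step is optimal. The limit is identified by parts 2 and 3 of Lemma 2.1 and induction on $i$. ∎

### 3.2. The number of steps

If $V=\{0\}$, then $T_i(t)=\{0\}$ for all $i\ge1$, and the degree is zero. Assume that $V\neq\{0\}$.

By Lemma 2.1, for $1\le i\le k$,

$$T_i(t)=\{0\}\quad(t<i),\qquad V\subset T_i(t)\subset V_i\quad(t\ge i).$$

Let $t_{ij}$ be the first time at which $T_i(t)\supset V_j$. Level $i$ is finished at time $t_{ii}$, and $t_{ii}=i$ for $s\le i\le k$.

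The last level remains zero through time $k$. From then on, $L(T_k(t))=L(V)$ by (2.1). It therefore takes $\sigma$ further steps, where $\sigma$ is the number of steps in which $\Phi_c(\cdot,V)$, started at $\{0\}$, becomes stationary. The analogues of the functions (2.3) give $\sigma\le\min\{m,n\}$. Consequently,

$$\operatorname{sd}(\text{ELSD}_k)=\max\{t_{11},\dots,t_{s-1,s-1},\ k+\sigma\}.\tag{3.3}$$

A level can make progress before the preceding level is finished. The sharp bound has to take this overlap into account.

**Theorem 3.2.** *Suppose that $V\ne\{0\}$ and $k\ge\min\{m,n\}$. Then $t_{ii}\le(s-1)(\nu-s+3)$ for $1\le i<s$. In particular,*

$$k\le\operatorname{sd}(\text{ELSD}_k)\le\max\Big\{k+\min\{m,n\},\ \big\lfloor\tfrac14\min\{m+2,n\}^2\big\rfloor\Big\}.$$

*Proof.* By (3.3), we may assume that $s\ge2$. Put $q=\nu-s+3$. Since all $w_j\ge1$, Lemma 2.2 shows that $q\ge2$ and that any $p$ of the numbers $w_j$ have sum at most $q+p-2$.

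Let $1\le i\le j\le s-1$. Once $T_{i-1}\supset V_{j-1}$ and $T_i\supset V_{j+1}$, monotonicity gives $T_i\supset V_j$ after $w_j$ more steps. Thus

$$t_{ij}\le\max\{t_{i-1,j-1},\,t_{i,j+1}\}+w_j,\qquad t_{0j}=0,\quad t_{is}=i.\tag{3.4}$$

We claim that

$$t_{ij}\le1+(i-1)q+\sum_{l=j}^{s-1}w_l.\tag{3.5}$$

Use induction on $i$ and, for fixed $i$, downward induction on $j$. The claim holds for $j=s$. The term $t_{i,j+1}+w_j$ in (3.4) satisfies the bound by induction. The other term equals $w_j$ if $i=1$. If $i\ge2$, it is at most

$$1+(i-2)q+(w_{j-1}+w_j)+\sum_{l=j}^{s-1}w_l,$$

and $w_{j-1}+w_j\le q$. This proves (3.5).

For $j=i$, the sum in (3.5) has $s-i$ terms. Hence

$$t_{ii}\le iq+(s-1-i)\le(s-1)q.$$

Finally, $(s-1)+q=\min\{m+2,n\}$, and the conclusion follows from (3.3). ∎

### 3.3. An extremal family

Let $n\ge m+2$ and index the coordinates by $0,\dots,n-1$. Fix $q$ with $2\le q\le m+1$. Write $0'=0$ and $j'=\max\{j+1,q\}$ for $1\le j\le m$. Define the data by

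$$b=Q_0=e_0e_0^T,\qquad v^TQ_jv=v_j^2-v_{j-1}v_{j'}\quad(1\le j\le m),\qquad c=0.\tag{3.6}$$

The point $x=0$ is feasible and $p^*=0$.

The forms with $j<q$ are a chain of the type used in [16, 17]. The remaining forms force the successive levels of (ELSD) to traverse this same chain one after another.

Let $E_a=\operatorname{span}\{e_0,\dots,e_{a-1}\}$.

**Lemma 3.1.** *For the data* (3.6), *$\Phi(E_a,E_p)=E_{a+1}$ if $a\le m$ and $a'<p$. Otherwise $\Phi(E_a,E_p)=E_a$.*

*Proof.* The $Q_j$ have disjoint supports, so $L(E_p)$ is spanned by those with $j'<p$. Let $Z=\sum z_jQ_j\neq0$ be admissible, and let $J$ be the largest index with $z_J\ne0$.

If $J>a$, then $e_{J-1}$ and $e_{J'}$ belong to $E_a^\perp$. But $Z_{J-1,J'}\ne0$ and $Z_{J'J'}=0$, which contradicts admissibility. Hence $J\le a$.

On $E_a^\perp$, the forms $Q_j$ with $j<a$ vanish, and $Q_a$ equals $v_a^2$. The result follows. ∎

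**Theorem 3.3.** *The program* (3.6) *has singularity degree $s=m+3-q$, and its dual* (ELSD) *has singularity degree $q(m+2-q)$. Consequently, for $n\ge m+2$, the maximum of* $\operatorname{sd}(\text{ELSD})$ *over all programs with finite value is*

$$\left\lfloor\frac{(m+2)^2}{4}\right\rfloor.$$

*This number is an upper bound for every $n$.*

*Proof.* Lemmas 2.1 and 3.1 give $V_i=E_{m+2-i}$ for $1\le i\le m+2-q$, followed by $V=E_1$. Thus $s=m+3-q$ and $V_{s-1}=E_q$.

In (3.2), each level acquires $e_0,e_1,\dots$ in order, at most one per step. Since $1'=q$, level $i$ cannot acquire $e_1$ until level $i-1$ contains $e_q$. By induction, level $i$ acquires $e_a$, for $1\le a\le q$, no earlier than time $1+(i-1)q+a$.

Level $s-1$ must acquire $e_{q-1}$, so $t_{s-1,s-1}\ge(s-1)q$. This matches the bound on the $t_{ii}$ in Theorem 3.2. Moreover, $\sigma=0$, because $L(V)$ is spanned by $b\notin\mathcal R(A)$. Since $(s-1)q\ge m$, equation (3.3) gives the stated degree.

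Maximizing over $q$ gives $\lfloor(m+2)^2/4\rfloor$. This number is at least $2m$, so Theorem 3.2 with $k=m$ shows that it is never exceeded. ∎

## 4. Approximate solutions

### 4.1. Error bounds

The exponent $2^{-d}$ in (1.1) need not be sharp for a given system. For the family (3.6), its logarithm is correct to leading order.

**Theorem 4.1.** *Let $m\ge2$, $n\ge m+2$, and $d=\lfloor(m+2)^2/4\rfloor$. The Hölder exponent of* (ELSD) *is at least $2^{-d}$ for every program with finite value. For some such program it is at most $(4m)^m2^{-d}$.*

*Proof.* The first statement follows from (1.1) and Theorem 3.3.

For the second, take (3.6) with $q=\lfloor(m+2)/2\rfloor$. Then $s\ge3$ and $(s-1)q=d$. Define

$$\alpha_j=\begin{cases}s-2+2^{q-1-j},&1\le j\le q-1,\\ m+1-j,&q-1\le j\le m+1.\end{cases}$$

The two formulas agree at $j=q-1$, and $2\alpha_j=\alpha_{j-1}+\alpha_{j'}$ for $2\le j\le m$. Hence the vector $u=u(\delta)=\sum_{j=1}^{m+1}\delta^{\alpha_j}e_j$ satisfies

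$$u^TQ_1u=\delta^{2\alpha_1},\qquad 2u^TQ_1e_0=-\delta^{\alpha_q},\qquad u^TQ_ju=u^TQ_je_0=0\quad(j\ne1).$$

Let $\gamma=\alpha_q/(2\alpha_1)$, choose $0<\delta_1<1$, and put $\delta_i=\delta_{i-1}^\gamma$. Set

$$U_i=u(\delta_i)u(\delta_i)^T\quad(i\le s-1),\qquad W_i=u(\delta_i)e_0^T\quad(1\le i\le s-2),$$

with all other $U_i,W_i$ zero and $B_i=I$. These points lie in a bounded subset of $\mathcal K$. They satisfy every equation except $\langle Q_1,Y_1\rangle=0$, whose residual is $\epsilon=\delta_1^{2\alpha_1}$.

Every feasible point has $U_{s-1}e_{q-1}=0$. The corresponding diagonal entry of our point is $\epsilon^\theta$, where

$$\theta=\gamma^{s-2}\,\frac{\alpha_{q-1}}{\alpha_1}\le\big(4m\,2^{-q}\big)^{s-1}\le(4m)^m2^{-d}.$$

Here we used $\alpha_q,\alpha_{q-1}\le m$ and $\alpha_1\ge2^{q-2}$. Now let $\delta_1\to0$. ∎

### 4.2. The optimal value

Theorem 4.1 concerns the auxiliary variables. The objective value obeys a different law, which is the same for all programs.

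For $k\ge0$ and $\epsilon>0$, let $v_k(\epsilon)$ be the infimum in (ELSD$_k$) when $X\succeq0$ is relaxed to $X\succeq-\epsilon I$. Define $\lambda_i=\lambda_i(\epsilon)$ by

$$\omega_0=0,\qquad\lambda_i=\epsilon+2\omega_i,\qquad\omega_{i+1}=\sqrt{(1+\epsilon)\lambda_i}.$$

Induction on $k$ gives

$$\lambda_k(\epsilon)\ge4(\epsilon/4)^{2^{-k}},\qquad\lambda_k(2\epsilon)\ge2^{2^{-k}}\lambda_k(\epsilon).\tag{4.1}$$

For fixed $k$, the two sides of the first inequality have ratio tending to $1$ as $\epsilon\to0$.

**Theorem 4.2.** *For every program with finite value, every $k\ge0$, and every $\epsilon>0$,*

$$v_k(\epsilon)=v_0(\lambda_k)=\sup_{x\in F}\{c^Tx-\lambda_k\operatorname{tr}(b-Ax)\}.$$

*Proof.* The second equality is standard. Since $p^*$ is finite, $c$ lies in the closure of $A^*\mathcal P$. Hence, for $\lambda>0$,

$$c+\lambda A^*I\in\operatorname{relint}A^*\mathcal P=A^*(\operatorname{int}\mathcal P).$$

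So the program defining $v_0(\lambda)$ is strictly feasible, and its Lagrangian dual is the displayed supremum.

Let $Y\succeq-\lambda_kI$ and $A^*Y=c$. Put

$$W_i=-\omega_iI,\quad U_i=2\omega_{i-1}I\quad(i\le k),\qquad U_{k+1}=Y+2\omega_kI.\tag{4.2}$$

Then $Y_i=0$ for $i\le k$, $Y_{k+1}=Y$, and $X\succeq-\epsilon I$. Therefore $v_k(\epsilon)\le v_0(\lambda_k)$.

Conversely, let $X$ be feasible for the relaxation, let $x\in F$, and put $Z=b-Ax$ and $z=\operatorname{tr}Z$. Pairing the four blocks of $X_i+\epsilon I$ with $Z\succeq0$ gives

$$\begin{bmatrix}(1+\epsilon)z&\langle Z,W_i\rangle\\ \langle Z,W_i\rangle&\langle Z,U_i\rangle+\epsilon z\end{bmatrix}\succeq0.$$

Since $Z\in L$, we have $\langle Z,U_i\rangle=-2\langle Z,W_{i-1}\rangle$ for $i\le k$. By induction, $|\langle Z,W_i\rangle|\le\omega_iz$. Hence

$$\langle b,Y_{k+1}\rangle-c^Tx=\langle Z,U_{k+1}\rangle+2\langle Z,W_k\rangle\ge-\lambda_kz.\qquad∎$$

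Letting $\epsilon\to0$ gives $v_k(\epsilon)\to p^*$, which is a form of the theorem of Ramana and Freund [13]. At a positive tolerance, however, the only effect of the levels on the value is to enlarge that tolerance. If $b\notin\mathcal R(A)$ and (P) has an optimal solution, then $p^*-v_k(\epsilon)$ has exact order $\epsilon^{2^{-k}}$. With five levels and $\epsilon=10^{-16}$, we already have $\lambda_5>1$.

### 4.3. Interior-point methods

Write (ELSD$_k$) as $\min\{\langle C,X\rangle:\mathcal AX=h,\ X\in\mathcal K\}$, and put $N=(2k+1)n+1$. The feasible set of its self-dual embedding [3, 18] is given by $X,S\in\mathcal K$, $\tau,\kappa\ge0$, and

$$\begin{aligned}
\mathcal A(X-\mu I)&=(\tau-\mu)h,\\
\mathcal A^*y+S-\mu I&=(\tau-\mu)C,\\
h^Ty-\langle C,X-\mu I\rangle&=\kappa-\mu,\\
\operatorname{tr}X+\operatorname{tr}S+\tau+\kappa&=N(1+\mu).
\end{aligned}\tag{4.3}$$

These equations imply $\langle X,S\rangle+\tau\kappa=N\mu$. The starting point is $X=S=I$, $y=0$, $\tau=\kappa=\mu=1$.

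For $0<\beta\le1$, let $\mathcal N_\beta$ be the set of feasible points with $0<\mu\le1$ and $\tau\kappa\ge\beta\mu$. It contains the part with $\mu\le1$ of the usual wide neighborhood of the central path.

The solution reported by a method is $X/\tau$, and the gap after this rescaling is $N\mu/\tau^2$. Call a point *$\delta$-accurate* if $\mu/\tau^2\le\delta$ and $\langle C,X\rangle/\tau\ge p^*-\delta$.

We measure a path by its number of line segments, as in [1]. The obstruction to long segments will be that $\tau$ and $\kappa$ are both of order $\sqrt\mu$. This mechanism is familiar from degenerate complementarity problems [7].

**Theorem 4.3.** *There is an absolute constant $a$ with the following property. Suppose that $k\ge1$, $\chi\ge1$, and*

$$\chi^{-1}I\preceq b\preceq\chi I,\qquad p^*\le\chi,\qquad\operatorname{tr}(b-Ax)\ge\chi^{-1}\quad(x\in F).$$

*If $\delta\le(N\chi)^{-a}$, then every polygonal path in $\mathcal N_\beta$ from the starting point to a $\delta$-accurate point has at least*

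$$\frac{2^k}{a\,(k+\log_2(n\chi/\beta))}-1$$

*segments.*

*Proof.* The symbol $\Gamma$ denotes a power of $N\chi$ with an absolute exponent, which may change from line to line. Note that $p^*\ge0$. On $\mathcal N_\beta$, each of $\tau$, $\kappa$, and $\operatorname{tr}S$ is at most $2N$.

**Step 1: a comparison inequality.** By Slater's condition, Theorem 4.2 also holds at $\epsilon=0$. Let $0\le\eta\le2$, so that $\lambda_i(\eta)\le16$ for all $i$. Since $b\succ0$, the value $v_0(\lambda_k(\eta))$ is attained at some $Y$, and

$$\operatorname{tr}(Y+\lambda_kI)\le\chi\langle b,Y+\lambda_kI\rangle\le\Gamma.$$

Thus (4.2) gives a point $\hat X\succeq-\eta I$ with $\mathcal A\hat X=h$, $\langle C,\hat X\rangle=v_k(\eta)$, and $\operatorname{tr}\hat X\le\Gamma$. Pair the second equation of (4.3) with $\hat X$, and eliminate $h^Ty$ using the third. We obtain

$$\kappa+\langle C,X-\mu I\rangle-(\tau-\mu)v_k(\eta)=\mu(1+\operatorname{tr}\hat X)-\langle\hat X,S\rangle\le\Gamma(\mu+\eta).\tag{4.4}$$

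**Step 2: a bound on $\kappa$.** Let $\hat S\succeq0$ be the block matrix (3.1) with every $R_i$ and $Z_i$ replaced by $b$. The first equation of (4.3) gives

$$\langle C,X-\mu I\rangle=\langle\hat S,X-\mu I\rangle-(\tau-\mu)k\operatorname{tr}b\ge-\Gamma(\tau+\mu).$$

Now (4.4) with $\eta=0$ yields $\kappa\le\Gamma(\tau+\mu)$. Multiplying by $\kappa$ and using $\tau\kappa\le N\mu$, we get $\kappa^2\le\Gamma\mu$.

**Step 3: a bound on $\tau$.** Put $\mu_*=2N\cdot4^{1-2^k}$, and suppose that $\mu\ge\mu_*$ and $\tau\ge2\mu$. Let

$$\epsilon=\frac{\mu}{\tau-\mu},\qquad\bar X=\frac{X-\mu I}{\tau-\mu}.$$

Then $4^{1-2^k}\le\epsilon\le1$, so $\lambda_k(\epsilon)\ge1$ by (4.1). Also $\mathcal A\bar X=h$ and $\bar X\succeq-\epsilon I$. Dividing (4.4), with $\eta=2\epsilon$, by $\tau-\mu\ge\tau/2$ gives

$$v_k(\epsilon)\le\langle C,\bar X\rangle\le v_k(2\epsilon)+\Gamma\mu/\tau^2.\tag{4.5}$$

On the other hand, Theorem 4.2 and (4.1) give

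$$v_k(\epsilon)-v_k(2\epsilon)\ge\frac{\lambda_k(2\epsilon)-\lambda_k(\epsilon)}{\chi}\ge\frac{2^{-k-1}}{\chi}.$$

Hence $\tau^2\le2^k\Gamma\mu$. This bound is immediate if $\tau<2\mu$. With $M=2^k\Gamma$, we have proved that

$$\tau^2\le M\mu\quad\text{and}\quad\kappa^2\le M\mu\qquad\text{whenever }\mu\ge\mu_*.\tag{4.6}$$

**Step 4: the endpoint has $\mu<\mu_*$.** Take $a$ large. A $\delta$-accurate point then has $\mu/\tau\le2N\delta\le\frac12$. If $\mu\ge\mu_*$, then (4.5) and Theorem 4.2 give $\langle C,\bar X\rangle\le p^*-\chi^{-1}+\Gamma\delta$. Therefore

$$\frac{\langle C,X\rangle}{\tau}=\Big(1-\frac\mu\tau\Big)\langle C,\bar X\rangle+\frac\mu\tau\operatorname{tr}b\le p^*-\frac1{2\chi}+\Gamma\delta<p^*-\delta,$$

a contradiction.

**Step 5: counting segments.** If $\mu_*<1$, cut the path where $\mu$ first equals $\mu_*$. Consider a segment whose endpoints have parameters $\mu_0>\mu_1$. Take the point on it that gives weight $\sqrt{\mu_1/\mu_0}$ to the first endpoint.

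By (4.6) at the two endpoints, this point has $\tau,\kappa\le2\sqrt{M\mu_1}$. It also has $\mu\ge\sqrt{\mu_0\mu_1}$. Since it belongs to $\mathcal N_\beta$, we get $\mu_0/\mu_1\le(4M/\beta)^2$.

The number of segments is therefore at least

$$\frac{\log_2(1/\mu_*)}{2\log_2(4M/\beta)}=\frac{2^{k+1}-3-\log_2N}{2\log_2(4M/\beta)}.$$

This is trivially true if $\mu_*\ge1$, and it implies the stated bound for a suitable $a$. ∎

For example, maximize $x_1$ over the cube $-1\le x_j\le1$. Here $n=2m$ and $\chi=1$. For fixed $\beta$, path following on (ELSD) takes $\Omega(2^m/m)$ straight steps.

## 5. Other extended duals

We now ask which of these effects depend on how the dual is written.

A *scheme* of order $n$ consists of a semidefinite system $X\in\mathcal K'$, $\mathcal A_0X=h_0$, and linear maps $X\mapsto Y_i\in\mathcal S_n$, $1\le i\le r+1$, all independent of the data. Its dual for (P) is obtained by adding the equations

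$$Y_1,\dots,Y_r\in L^\perp,\qquad A^*Y_{r+1}=c,$$

and minimizing $\langle b,Y_{r+1}\rangle$. The scheme is *strong* if this gives a strong dual for every program of order $n$ with finite value, in any number of variables.

Let $\mathcal M_k$ be the cone of tuples $(Y_1,\dots,Y_{k+1})$ obtained in (ELSD$_k$) from arbitrary $X\in\mathcal K$, with no equations imposed. The tangent-space form of Ramana's dual [6] is a scheme with this image.

**Proposition 5.1.** *Let $k\ge\min\{m,n\}$. If the solution set of a scheme has image $\mathcal M_k$, then its dual for* (P) *has singularity degree at least* $\operatorname{sd}(\text{ELSD}_k)$.

*Proof.* Take $d$ certificates that lead to the minimal cone of this dual. On $\{\mathcal A_0X=h_0\}$, the $j$th certificate equals a function

$$f_j=\sum_i\langle Z_i,Y_i\rangle-c^Tx,\qquad Z_1,\dots,Z_k\in L,\quad Z_{k+1}=Ax.$$

Let $\mathcal G_j$ be the subset of $\mathcal M_k$ on which $f_1,\dots,f_j$ vanish. Then $f_j\ge0$ on $\mathcal G_{j-1}$, and $f_j=0$ at feasible tuples. Inductively $\mathcal G_{j-1}$ is a cone, so scaling a feasible tuple shows that $c^Tx=0$. The image of a feasible point in the relative interior of the minimal cone lies in $\operatorname{relint}\mathcal G_d$.

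Pulled back to $\mathcal K$, the $f_j$ are successive certificates for (ELSD$_k$). They lead to a face $\mathcal F$ with image $\mathcal G_d$. Linear maps carry relative interiors onto relative interiors, so some point of $\operatorname{relint}\mathcal F$ satisfies all equations of (ELSD$_k$), except possibly $B_i=I$.

By Theorem 3.1, every certificate for $\mathcal F$ has $R_i=0$. It therefore vanishes at this point, and hence on $\mathcal F$. Thus $\mathcal F$ is the minimal cone. ∎

So no change in the representation of $\mathcal M_k$ removes the quadratic degree. For arbitrary strong schemes, an exponentially small Hölder exponent occurs even on a program with a constant constraint, for which (D) is already a strong dual.

**Theorem 5.1.** *For every strong scheme of order $n\ge2$, there is a unit vector $v$ with the following property. Its dual for the data $A=0$, $b=vv^T$, $c=0$ has Hölder exponent at most $2^{1-n}$, and singularity degree at least $n-1$.*

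*Proof.* Define $G_1,\dots,G_{n-1}$ and $G$ by

$$u^TG_1u=u_1^2,\qquad u^TG_ju=u_j^2-u_0u_{j-1}\quad(j\ge2),\qquad u^TGu=u_0u_{n-1},$$

and let $H=\operatorname{span}\{G_j\}$. Consider the program with $\mathcal R(A)=H^\perp$, $b=0$, and $c=A^*G$. Its slacks are multiples of $e_0e_0^T$, so its value is zero.

Apply the scheme to all rotations of this program. For every orthogonal matrix $P$, we obtain a solution $X$ of the scheme with

$$P^TY_iP\in H\quad(i\le r),\qquad P^TY_{r+1}P\in G+H.\tag{5.1}$$

For each integer $R$, the set of $P$ for which such an $X$ exists with $\|X\|\le R$ is closed. These sets cover the orthogonal group. By Baire's theorem, one of them contains a neighborhood of some $P_0$. Put $v=P_0e_0$.

For small $\delta>0$, define $u$ by $u_0=1$, $u_{n-1}=-\delta$, and $u_{j-1}=u_j^2$ for $2\le j\le n-1$. Then

$$u^TG_1u=\delta^{2^{n-1}},\qquad u^TG_ju=0\quad(j\ge2),\qquad u^TGu=-\delta.$$

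Since $u\to e_0$, we can choose orthogonal matrices $P_\delta\to P_0$ with $P_\delta u=\|u\|v$. The corresponding solutions of (5.1) can be taken bounded. They satisfy

$$v^TY_iv=O(\delta^{2^{n-1}})\quad(i\le r),\qquad v^TY_{r+1}v=-\delta+o(\delta).$$

For the data $A=0$, $b=vv^T$, $c=0$, these points have residual $O(\delta^{2^{n-1}})$ and objective value $-\delta+o(\delta)$. Every feasible point has objective value at least $0$. Their distance from the feasible set is therefore at least a constant times $\delta$. This bounds the Hölder exponent, and (1.1) bounds the degree. ∎

The bound $n-1$ is best possible. The scheme (ELSD$_{n-1}$) is strong by [14], since $s\le n-1$, and (3.3) gives degree $n-1$ for these data.

## 6. Conclusion

The regularization of Ramana's dual is the recursion (3.2) on subspaces of $\mathbb R^n$. It takes at least $m$ steps whenever (P) has a nonzero slack. For $n\ge m+2$, it takes exactly $\lfloor(m+2)^2/4\rfloor$ steps in the worst case. The quadratic growth affects the auxiliary variables, while the optimal value under a tolerance is described completely by Theorem 4.2.

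Theorem 4.3 answers the closing question of [14] negatively for straight-step path following on the standard embedding of (ELSD). It does not cover curved steps, other embeddings, or methods that first reformulate the dual. We also do not know whether every strong scheme has quadratic singularity degree on some program. Proposition 5.1 proves this for the schemes that represent $\mathcal M_k$.
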